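# COMPETING WITH THE BAYES-OPTIMAL ALLOCATION OF TARGETED INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a causal contextual bandit with targeted interventions, an agent spends a budget of experiments on subpopulations of its choice and is then judged by the simple regret of its policy. Given a prior, the best allocation solves an exponentially large dynamic program. We give a polynomial-time greedy rule that competes with this allocation. We assume independent Dirichlet priors with positive integer parameters, and that the targetable variables include their ancestors.

The rule's expected regret after $T$ rounds is at most $1+\epsilon$ times the Bayes-optimal regret for $\lfloor T/\beta\rfloor$ rounds, plus $\delta$. For a fixed graph, the overhead $\beta$ is polynomial in the number of actions and in $1/\epsilon$. It is polylogarithmic in the number of contexts, the table sizes, the prior counts, $T$ and $1/\delta$, with an exponent that grows with the number of auxiliary variables.

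We also prove lower bounds for polynomial-time agents, under the randomized Exponential Time Hypothesis and on a fixed graph with some known tables. The overhead must grow polynomially with the number of actions, and it cannot be polylogarithmic in $1/\epsilon$.

## 1 INTRODUCTION

An experimenter can often choose who receives a treatment as well as which treatment to try. Subramanian & Ravindran (2022) modeled this as a contextual bandit with a known causal graph and *targeted interventions*. Subpopulations share conditional probability tables, so an experiment on one of them is informative about others. The question is how to allocate a small number of costly experiments.

Their agent holds Dirichlet beliefs about the tables and greedily optimizes a score called Unc. It performs well in their simulations, but their regret bound uses only its initial phase of uniform exploration. Worst-case rates cannot settle the allocation question either. They say little when the budget is smaller than the model, and they ignore what the agent already knows.

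Dirichlet beliefs do define an exact benchmark, namely the fully adaptive allocation of least expected regret. We ask how close an efficient agent can come to it.

**A motivating example** Suppose a customer segment arrives in equal parts from two sources. An old campaign converts at the known rate $3/4$. A new campaign has an unknown rate for each source, uniform on $[0,1]$. No amount of data on one source can justify switching, because the segment's estimated rate stays below $(1+1/2)/2$. A few observations of both sources can. Information is therefore complementary, and a one-step lookahead assigns value zero to every experiment. With many overlapping segments, choosing which sources to study contains the densest subgraph problem.

**Our framework** We keep the interaction protocol and the beliefs of Subramanian & Ravindran (2022), with every table allowed to be unknown. We compare an efficient agent with the best adaptive agent that has the same prior and a smaller budget. The example indicates why some slack in the regret is also needed. We show that a factor $1+\epsilon$ and a small additive term suffice.

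### 1.1 CONTRIBUTIONS

- We give a greedy rule based on how much each table row influences the *square root* of each action's loss (Sec. 3.1).
- Under the assumptions of Sec. 2.1, we prove that it competes with the Bayes-optimal allocation. For a fixed graph, action set and $\epsilon$, its overhead is polylogarithmic (Sec. 3.2). We know of no earlier efficient rule for this problem whose overhead is subpolynomial in the number of unknown parameters.
- We prove, under the randomized Exponential Time Hypothesis, that the dependence on neither the number of actions nor $1/\epsilon$ can be made polylogarithmic (Sec. 4).

The results are theoretical, and we report no experiments.

### 1.2 RELATED WORK

Causal bandits were formulated by Lattimore et al. (2016), and Elahi et al. (2026) study information-directed sampling for them. Shahverdikondori et al. (2026) obtain tight rates for choosing contexts when subpopulations share no parameters and rewards are worst-case. Brunskill et al. (2026) study context selection with linear rewards. Our benchmark is instead the optimal adaptive design for the given prior and budget.

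Tong & Koller (2000) choose queries greedily in Bayesian networks with Dirichlet priors. The knowledge gradient (Frazier et al., 2008) maximizes the one-step value of information. For independent arms, Guha & Munagala (2007) approximate the optimal *reward* within a constant factor, which gives no multiplicative guarantee on regret.

Golovin et al. (2010) and Chen et al. (2017) do compete with optimal adaptive testing, working with an explicit set of hypotheses. Their factors grow with the logarithm of the number of hypotheses or of the inverse smallest prior mass. For a discretized product prior, this is at least linear in the number of rows.

The closest work in method is Blanc et al. (2021). They evaluate a Boolean function by querying the bit with the largest influence per unit cost, and their overhead scales with total influence. We borrow the use of influence as both a score and a potential. For majority on $m$ bits, however, total influence is of order $\sqrt m$. Our main estimate shows that the square root of the loss has polylogarithmic total influence *relative to the expected loss*, even when mistakes are rare. We combine it with an adaptation of the revealment argument of Schramm & Steif (2010).

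## 2 FORMALISM

A known directed acyclic graph $\mathcal G$ contains an action $X$, a reward $Y\in[0,1]$, main context variables $\mathcal C^{tar}$ and auxiliary context variables $\mathcal C^{other}$. Each variable has finitely many values, and at least two. The only child of $X$ is $Y$, and $Y$ has no children. We write $c$ for a value of $\mathcal C^{tar}$.

Every variable other than $X$ has a conditional probability table, with one *row* for each assignment to its parents. A table is either known or unknown. The unknown rows are $\theta=(\theta_i)$.

In each of $T$ training rounds the agent chooses one of the following.

- *(Standard interaction)* It observes $c\sim\mathbb P_\theta$, picks $x$, and observes the remaining variables.
- *(Targeted intervention)* It picks $(x,c)$ and observes a draw from $\mathbb P_\theta(Y,\mathcal C^{other}\mid do(x),c)$.

It then outputs a policy $\hat\phi$ that maps main contexts to actions. Define

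$$v_{x,c}(\theta)=\mathbb P_\theta(c)\,\mathbb E_\theta[Y\mid do(x),c],\qquad \ell_{x,c}=\max_{x'}v_{x',c}-v_{x,c},\qquad \mathrm{Regret}=\sum_c\ell_{\hat\phi(c),c}(\theta).$$

Let $\mathrm{OPT}(T)$ be the least expected regret of any adaptive agent with $T$ rounds and unlimited computation, when $\theta$ is drawn from the prior.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $K$, $S$ | number of actions, and of values of $\mathcal C^{tar}$ |
| $n\ge1$ | number of unknown tables |
| $h$ | number of auxiliary variables whose table is unknown |
| $\alpha_{i,y}$, $m_i$ | current Dirichlet parameters of row $i$, and their sum |
| $N$ | $KS$, plus the description length of the graph and known tables, plus the sum of all prior parameters |
| $C$ | an absolute constant, which may change between occurrences |

### 2.1 ASSUMPTIONS

**(B1)** The unknown rows have independent Dirichlet priors with positive integer parameters.

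**(B2)** $\mathcal C^{tar}$ contains all its ancestors.

(B1) covers the all-ones prior of Subramanian & Ravindran (2022) and any warm start from earlier rounds. (B2) is the sufficient condition they give for their assumption on confounding.

Under (B2), a targeted intervention fixes $(x,c)$ and samples the remaining variables in topological order. Each round thus draws from at most one row of each table. Incrementing the corresponding parameters is the exact Bayesian update, so (B1) persists during training.

Each monomial of $v_{x,c}$ contains one entry from each table. Hence $v_{x,c}$ is affine in any one table when the others are fixed.

## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (INF_CCB)

**Definition of the score** Fix $\delta\in(0,1/2]$ and put $d=\delta/S$. With expectations taken under the current posterior, let

$$f_{x,c}=\sqrt{\ell_{x,c}+d},\qquad R_{x,c}=\mathbb E f_{x,c}^2,\qquad R_c=\min_xR_{x,c},\qquad R=\sum_cR_c .$$

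Then $R-\delta$ is the expected regret of stopping now and acting optimally, and $\delta\le R\le2$. The *influence* of row $i$ on a function $f$, and the *weight* of that row, are

$$I_i(f)=\mathbb E\,\mathrm{Var}(f\mid\theta_{-i}),\qquad W_i=\sum_cR_c\sum_x\frac{I_i(f_{x,c})}{R_{x,c}} .$$

An *experiment* $e$ is either a targeted intervention or the standard interaction $e_0$ with some fixed action. Let $\nu_e(i)$ be the posterior predictive probability that $e$ draws from row $i$. Set

$$\mathrm{Score}(e)=\sum_i\frac{\nu_e(i)}{m_i}\,W_i .$$

**Algorithm 1a: Training phase.** Repeat $T$ times:

1. Choose an experiment of largest score. An expected shortfall of $\delta/(4T)$ is allowed.
2. Perform it and increment the Dirichlet parameters of the observed outcomes.

**Algorithm 1b: Evaluation phase.** Given $c$, return an action of largest posterior mean reward. An expected shortfall of $\delta/2$ is allowed.

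**Intuition behind the score** The ratio $\nu_e(i)/m_i$ is the expected relative increase in the data on row $i$. Unc weights rows by estimated reward. The weight $W_i$ uses the regret still at stake. Influence measures how much a row would matter if all other rows were known, so complementary information earns credit before it can change a decision.

### 3.2 REGRET BOUND

**Theorem 3.1.** *Assume (B1) and (B2). Let $T\ge1$ and $\epsilon,\delta\in(0,1/2]$, and put*

$$L=\ln\frac{4NT}{\epsilon\delta},\qquad \beta=n^3K^6\epsilon^{-6}(CL)^{h+16}.$$

*After $T$ rounds, Inf_CCB satisfies*

$$\mathbb E[\mathrm{Regret}]\le(1+\epsilon)\,\mathrm{OPT}\big(\lfloor T/\beta\rfloor\big)+\delta. \tag{1}$$

*It can be implemented in randomized time polynomial in $N$, $T$ and $1/\delta$.*

*Proof outline.* Appendix A contains the complete proof. We represent the beliefs by independent exponential variables and bound the total influence of these variables on $f_{x,c}$ (Lemma A.2). Any competing agent can be simulated by a procedure that reveals some of them. If all scores are small, that procedure reveals too little to reduce the regret appreciably (Lemmas A.3 and A.4). If some score is large, Inf_CCB reduces a potential that is within a constant factor of $R$ (Lemma A.5). The potential therefore decays geometrically until (1) holds. $\square$

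**Discussion** The bound holds separately for each prior. It needs no reward gaps,, no lower bound on context probabilities, and no budget large enough to visit every context. The algorithm does not use $\epsilon$.

The number of contexts and the table sizes enter only through $L$. If the auxiliary tables are known or absent, then $h=0$ and $\beta$ is polynomial in $n$, $K$, $1/\epsilon$ and $L$. The exponents are large, so the theorem describes scaling and does not predict performance on small instances.

## 4 HARDNESS RESULTS

Say that an agent has *overhead* $\beta$ if it satisfies (1) with that $\beta$ for every prior and budget. A polynomial-time agent may receive $\epsilon$ as input and use time polynomial in $N$, $T$, $1/\epsilon$ and $1/\delta$. The randomized Exponential Time Hypothesis states that 3SAT on $s$ variables has no bounded-error algorithm running in time $2^{o(s)}$.

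**Theorem 4.1.** *Assume the randomized Exponential Time Hypothesis. There are a constant $\gamma_0>0$ and a graph with three context variables for which the following hold for every constant $b$. They hold on instances that satisfy (B1) and (B2) and have $n=h=1$.*

*(a) No polynomial-time agent has overhead $O(K^{\gamma_0}L^b)$, even for $\epsilon=1/400$.*

*(b) No polynomial-time agent has overhead $O(L^b)$ for all $\epsilon$, even when $K=2$.*

The proof, in Appendix B, builds on the example of Section 1. Since $L$ includes $\ln(1/\epsilon)$, part (b) excludes polylogarithmic dependence on $1/\epsilon$. In particular, the factor $1+\epsilon$ in (1) cannot be replaced by $1$ at polylogarithmic overhead.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Under (B1) and (B2), for a fixed graph, action set and $\epsilon$, a greedy rule competes with the Bayes-optimal allocation at polylogarithmic overhead.

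Three questions remain. The factor $(CL)^h$ arises because a competitor may search for contexts that reach a rare row unusually often, and we do not know whether it is necessary. The best exponents of $K$ and $1/\epsilon$ are open. Finally, removing (B2) would require a different argument, because the posterior then loses its product form.

## A APPENDIX: PROOF OF THEOREM 3.1

In Sections A.1–A.4, fix any posterior reachable within $T$ rounds.

Give row $i$ a set of $m_i\ge2$ *balls*, of which $\alpha_{i,y}$ have color $y$. Give each ball $j$ an independent weight $\xi_j\sim\mathrm{Exp}(1)$. Put $G_i=\sum_{j\in i}\xi_j$ and $\omega_j=\xi_j/G_i$ for $j\in i$.

The vector $(\omega_j)_{j\in i}$ is uniform on the simplex and independent of $G_i$. Summing it by color gives $\theta_i$ its Dirichlet law. There are at most $N+nT\le e^L$ balls. We also have $d\ge e^{-L}$ and $\ln(1+1/d)\le L$.

For a ball $j$, write $\mathrm{Inf}_j(f)=\mathbb E\,\mathrm{Var}(f\mid\xi_{-j})$. We use three standard facts.

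- **(F1)** Sums of independent log-concave variables, and linear images of log-concave vectors, are log-concave. A log-concave variable with standard deviation $\sigma>0$ has a log-concave survival function and density at most $1/\sigma$ (Lovász & Vempala, 2007).
- **(F2)** For $\xi\sim\mathrm{Exp}(1)$ and locally Lipschitz $g$, we have $\mathrm{Var}\,g(\xi)\le\mathbb E[\xi\,g'(\xi)^2]$. This is the Poincaré inequality for the Laguerre operator (Bakry et al., 2014).
- **(F3)** A square-integrable $f$ has an orthogonal decomposition $f=\sum_Af_A$ over sets of balls. Each $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them (O'Donnell, 2014, Chapter 8). Consequently,
$$\sum_j\mathrm{Inf}_j(f)=\sum_A|A|\,\|f_A\|^2,\qquad I_i(f)=\sum_{A\text{ meets row }i}\|f_A\|^2 .$$

### A.1 THE UPPER TAIL OF A SUM

Part (a) below is in the spirit of the local tail bounds of Devroye & Lugosi (2008).

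**Lemma A.1.** *Let $D=\sum_kD_k$ be a finite sum of independent log-concave variables, possibly constant, with standard deviations $\sigma_k$. Suppose $p=\mathbb P(D>0)\ge e^{-2L}$, and put $s=\mathbb E[D\mid D>0]$. Then*

$$\text{(a)}\ \ \sum_k\min\Big(1,\frac{\sigma_k^2}{s^2}\Big)\le CL,\qquad\qquad \text{(b)}\ \ \mathbb E\frac{\mathbf 1[D>0]}{D+d}\le\frac ps\ln\Big(1+\frac sd\Big).$$

*Proof.* (a) Let $g=\lceil8(2L+1)\rceil$, and suppose the sum is at least $(65^2+1)g$. We can then form $g$ disjoint groups of terms, each with standard deviation at least $65s$.

By (F1), the sum $Z$ of a group has density at most $1/(65s)$. Hence

$$\mathbb E(Z-\mathrm{med}\,Z)_+\ge\int_0^\infty\Big(\frac12-\frac u{65s}\Big)_+du=\frac{65s}8 .$$

By Hoeffding's inequality, the probability that fewer than $g/4$ groups lie below their medians is at most $e^{-g/8}\le p/2$. So, with probability at least $p/2$, both $D>0$ and at least a quarter of the groups lie below their medians.

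Resample a uniformly chosen group, changing its sum from $Z$ to $Z'$ and changing $D$ to $D'$. The variable $D'$ has the law of $D$. When $D>0$, we have $D'_+\ge(Z'-Z)_+$. Therefore

$$ps=\mathbb E D'_+\ge\frac p2\cdot\frac14\cdot\frac{65s}8>ps,$$

a contradiction.

(b) If $D$ is constant, use $\ln(1+u)\ge u/(1+u)$. Otherwise let $H(u)=-\ln\mathbb P(D>u\mid D>0)$. This function is convex, $H(0)=0$, and $\mathbb E[H(D)\mid D>0]=1$. Jensen's inequality gives $H(s)\le1$. Thus, for $0\le u\le s$,

$$\mathbb P(D\le u\mid D>0)\le H(u)\le u/s .$$

Given $D>0$, the variable $D$ therefore stochastically dominates the uniform law on $[0,s]$. Integrating $1/(u+d)$ against that law proves (b). $\square$

### A.2 BOUNDING THE TOTAL INFLUENCE

**Lemma A.2.** *There is $\Lambda=CnKL^4$ such that, for all $x$ and $c$,*

$$\sum_iI_i(f_{x,c})\le\sum_j\mathrm{Inf}_j(f_{x,c})\le\Lambda R_{x,c}.$$

*Proof.* The first inequality follows from (F3). For the second, we first consider $f=\sqrt{D_++d}$, where $D$ is affine in the rows and $|D|\le1$. We claim that

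$$\sum_j\mathrm{Inf}_j(f)\le CL^4\,\mathbb Ef^2. \tag{2}$$

Write $D=\sum_iD_i$ with $D_i=\sum_{j\in i}a_j\omega_j$. For $j\in i$, we have $\partial D/\partial\xi_j=(a_j-D_i)/G_i$. Also $G_i$ is independent of $\omega$, and $\mathbb E[1/G_i]=1/(m_i-1)$. So (F2) gives, for every set $\mathcal J$ of balls,

$$\sum_{j\in\mathcal J}\mathrm{Inf}_j(f)\le\mathbb E\Big[\frac{\mathbf 1[D>0]}{4(D+d)}V_{\mathcal J}\Big],\qquad V_{\mathcal J}=\sum_i\sum_{j\in i\cap\mathcal J}\frac{\omega_j(a_j-D_i)^2}{m_i-1}. \tag{3}$$

The ranges of the $D_i$ have total length at most $2$. A variance is at most a quarter of the squared range, so $V_{\mathcal J}\le1$.

Let $p=\mathbb P(D>0)$. If $p<e^{-2L}$, then (3) bounds the total influence by $p/(4d)\le d\le\mathbb Ef^2$. Assume from now on that $p\ge e^{-2L}$, and let $s=\mathbb E[D\mid D>0]\le1$.

Let $\mathcal O$ be the event that $\omega_j\le6L/m_i$ for every row $i$ and every $j\in i$. We have $\mathbb P(\omega_j>u)\le e^{-um_i/2}$, so $\mathcal O$ fails with probability at most $e^{-2L}$. Its failure contributes at most $d$ to (3). Lemma A.1(b) and the identity $ps=\mathbb ED_+$ now give the implication

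$$V_{\mathcal J}\le CL^2s^2+2D^2\ \text{ on }\mathcal O\quad\Longrightarrow\quad\sum_{j\in\mathcal J}\mathrm{Inf}_j(f)\le CL^3\,\mathbb Ef^2. \tag{4}$$

*One row.* Suppose there is a single row, with $m$ balls and total weight $G$. Then $GD=\sum_ja_j\xi_j$ is a sum of independent log-concave terms with standard deviations $|a_j|$. It is positive with probability $p$, and its conditional mean on that event is $ms$.

By Lemma A.1(a), at most $CL$ balls have $|a_j|>ms$. Each of them has influence at most $\mathbb Ef^2$. The remaining balls form a set $\mathcal J$ with $\sum_{j\in\mathcal J}a_j^2\le CLm^2s^2$. On $\mathcal O$,

$$V_{\mathcal J}\le\frac2{m-1}\Big(\frac{6L}m\sum_{j\in\mathcal J}a_j^2+D^2\Big)\le CL^2s^2+2D^2 .$$

By (4), the total influence in the one-row case is at most $CL^3\,\mathbb Ef^2$.

*Many rows.* The $D_i$ are independent and log-concave. If $\bar a_i$ is the average of the $a_j$ in row $i$, their variances are

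$$\sigma_i^2=\frac{\sum_{j\in i}(a_j-\bar a_i)^2}{m_i(m_i+1)} .$$

By Lemma A.1(a), at most $CL$ rows have $\sigma_i>s$. For each such row, condition on all the others and apply the one-row bound. Together these rows contribute at most $CL^4\,\mathbb Ef^2$.

The remaining rows satisfy $\sum\sigma_i^2\le CLs^2$. On $\mathcal O$, each of them has

$$\sum_{j\in i}\frac{\omega_j(a_j-D_i)^2}{m_i-1}\le\sum_{j\in i}\frac{\omega_j(a_j-\bar a_i)^2}{m_i-1}\le18L\sigma_i^2 .$$

Applying (4) to their balls completes the proof of (2).

*The loss.* We have $f_{x,c}=\max_{x'}g_{x'}$, where $g_{x'}=\sqrt{(v_{x',c}-v_{x,c})_++d}$ and $\mathbb Eg_{x'}^2\le R_{x,c}$. Influence is half the expected squared change when a coordinate is resampled. It follows that $\mathrm{Inf}_j(f_{x,c})\le\sum_{x'}\mathrm{Inf}_j(g_{x'})$.

Fix one unknown table and condition on the others. Then $v_{x',c}-v_{x,c}$ is affine, so (2) bounds the influence of this table's balls on $g_{x'}$. Average over the conditioning, and sum over the $n$ tables and $K$ actions. $\square$

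### A.3 STABILITY UNDER ADAPTIVE QUERIES

A *query procedure* adaptively reveals weights $\xi_j$, using independent random bits, and stops almost surely. Let $\mathcal F$ be its transcript and $J$ the set of revealed balls. Given $\mathcal F$, the unrevealed weights are still independent with their original laws. Write $\|f\|_{\mathcal F}^2=\mathbb E[f^2\mid\mathcal F]$.

The next proof adapts the argument of Schramm & Steif (2010) to this conditional second moment.

**Lemma A.3.** *Suppose each ball of row $i$ is revealed with probability at most $\rho_i$. For every square-integrable $f$ and every integer $M\ge1$,*

$$\mathbb E\big(\|f\|-\|f\|_{\mathcal F}\big)_+^2\le6M^2\sum_i\rho_iI_i(f)+\frac6M\sum_j\mathrm{Inf}_j(f).$$

*Proof.* For $0\le k\le M$, define

$$g_k=\sum_{|A|=k,\ A\cap J=\emptyset}f_A,\qquad r_k=\sum_{|A|=k,\ A\cap J\ne\emptyset}f_A,\qquad g=\sum_{k\le M}g_k .$$

Suppose $f_A$ occurs in $g_k$ and $f_{A'}$ occurs in $r_k$. Then $A\setminus A'$ contains an unrevealed coordinate, so these terms are orthogonal given $\mathcal F$. Since $g_k+r_k$ is the whole of level $k$,

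$$\mathbb Er_k^2=\sum_{|A|=k}\|f_A\|^2-\mathbb Eg_k^2=\sum_{|A|=k}\|f_A\|^2\,\mathbb P(A\cap J\ne\emptyset)=:q_k .$$

Put $q=\sum_{k=1}^Mq_k$ and $\zeta=\sum_{|A|>M}\|f_A\|^2$. A union bound and (F3) give

$$q\le M\sum_i\rho_iI_i(f),\qquad \zeta\le\frac1M\sum_j\mathrm{Inf}_j(f).$$

The triangle and Cauchy–Schwarz inequalities give $\|f-g\|\le\sqrt{Mq}+\sqrt\zeta$.

Next, $\|g\|_{\mathcal F}^2$ is the sum of $\|f_A\|^2$ over the sets with $|A|\le M$ and $A\cap J=\emptyset$. Hence $\|g\|_{\mathcal F}\le\|f\|$, and

$$\mathbb E\big(\|f\|-\|g\|_{\mathcal F}\big)^2\le\|f\|^2-\mathbb E\|g\|_{\mathcal F}^2=q+\zeta .$$

Finally, $\|f\|-\|f\|_{\mathcal F}\le(\|f\|-\|g\|_{\mathcal F})+\|f-g\|_{\mathcal F}$. The required expectation is thus at most $2(q+\zeta)+4(Mq+\zeta)\le6Mq+6\zeta$. $\square$

### A.4 SMALL SCORES RULE OUT LARGE IMPROVEMENTS

Let $\mathrm{OPT}'(T_0)$ be the optimal expected regret with $T_0$ further rounds, starting from the current posterior.

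**Lemma A.4.** *There is $\beta_1=n^2K^4\epsilon^{-5}(CL)^{h+9}$ such that, for every $T_0\ge0$,*

$$\mathrm{OPT}'(T_0)+\delta\ge(1-\epsilon/4)R-\beta_1T_0\max_e\mathrm{Score}(e).$$

*Proof.* Put $\eta=\epsilon/16$ and $M=\lceil6K\Lambda/\eta^2\rceil$. Let $B=CL$, with the constant chosen below.

*Simulating the competitor.* Run an optimal agent, and implement each draw from an unknown row $i$ by rejection sampling. Propose a uniform ball $j$ of the row, reveal $\xi_j$, and accept with probability $\min(1,\xi_j/B)$. Repeat until acceptance and return the accepted ball's color. This is a query procedure.

Call $\xi$ *good* if all weights are at most $B$ and $G_i\ge m_i/2$ for every row with $m_i\ge8B$. The Chernoff bound $\mathbb P(G_i<m_i/2)\le e^{-m_i/8}$ shows that $\xi$ fails to be good with probability $p_0\le2e^{L-B}$.

Each of $M$, $K$, $\Lambda$, $1/\eta$ and $1/\delta$ is at most $e^{O(L)}$. We can therefore choose the constant in $B$ so that

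$$p_0\le\eta\delta,\qquad 6M^2K\Lambda\,p_0\le\eta^2. \tag{5}$$

For good $\xi$, the simulation has exactly the law of the environment with parameters $\theta(\xi)$. Regret is at most $1$, and the simulated policy is $\mathcal F$-measurable. Hence

$$\mathrm{OPT}'(T_0)+\delta+p_0\ge\sum_c\mathbb E\min_x\|f_{x,c}\|_{\mathcal F}^2. \tag{6}$$

*Bounding what is revealed.* Fix a good $\xi$. In one draw from row $i$, a given ball is proposed $B/G_i$ times in expectation. It is therefore revealed with probability at most $8B/m_i$, a bound that is trivial when $m_i<8B$. The same two cases give $\omega_j\le8B/m_i$. Every unknown table entry is thus at most $8B$ times its posterior mean.

Consider an auxiliary or reward row $i$, and a round that uses the pair $e=(x,c)$. The pair may have arisen from either type of interaction. The probability that this round draws from row $i$ is a polynomial with nonnegative coefficients in the entries of at most $h$ unknown tables, and it is affine in each table. Its value at the posterior mean is $\nu_e(i)$. For good $\xi$ it is therefore at most $(8B)^h\nu_e(i)$.

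A row of a main-context table is drawn from only in standard rounds. Each such round uses it with a probability that depends only on $\theta$ and has mean $\nu_{e_0}(i)$. The expected number of draws from it, counted on good $\xi$, is at most $T_0\nu_{e_0}(i)$.

Let $w_e$ be the expected number of rounds that use the pair $e$, so that $\sum_ew_e\le T_0$. In Lemma A.3 we may take

$$\rho_i=p_0+\frac{8B}{m_i}\Big(T_0\nu_{e_0}(i)+(8B)^h\sum_ew_e\nu_e(i)\Big).$$

Lemma A.2 gives $\sum_iW_i\le K\Lambda R$. Consequently,

$$\sum_i\rho_iW_i\le p_0K\Lambda R+2(8B)^{h+1}T_0\max_e\mathrm{Score}(e). \tag{7}$$

*Bounding the improvement.* Let $u_{x,c}=(1-\|f_{x,c}\|_{\mathcal F}/\|f_{x,c}\|)_+$. Since $2u\le\eta+u^2/\eta$,

$$\|f_{x,c}\|_{\mathcal F}^2\ge R_c(1-u_{x,c})^2\ge R_c\Big(1-\eta-\frac1\eta\sum_{x'}u_{x',c}^2\Big).$$

The right side does not depend on $x$. By Lemmas A.2 and A.3,

$$\sum_cR_c\sum_x\mathbb Eu_{x,c}^2\le6M^2\sum_i\rho_iW_i+\frac{6K\Lambda R}M .$$

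So the right side of (6) is at least $(1-2\eta)R-(6M^2/\eta)\sum_i\rho_iW_i$. Now substitute (7), and use (5) and $R\ge\delta$. This gives

$$\mathrm{OPT}'(T_0)+\delta\ge(1-4\eta)R-\frac{12M^2(8B)^{h+1}}\eta\,T_0\max_e\mathrm{Score}(e),$$

which proves the lemma. $\square$

### A.5 A POTENTIAL FOR THE GREEDY RULE

We now follow Inf_CCB and index quantities by the number $t$ of completed rounds. Let $e_t$ be the next experiment. The expectation $\mathbb E_t$ conditions on the history and on the choice of $e_t$.

**Lemma A.5.** *There are $\beta_2=CnK^2L^6$ and a process $\Phi_t$ with $R_t\le\Phi_t\le6R_t$ such that, for $t<T$,*

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\frac1{\beta_2}\Big(\mathbb E\max_e\mathrm{Score}_t(e)-\frac\delta{2T}\Big).$$

*Proof.* Each $R_{x,c,t}$ is a martingale. Each influence is a supermartingale, because

$$I_{i,t}(f)=\min_g\mathbb E_t\big(f(\theta)-g(\theta_{-i})\big)^2$$

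and the minimizer at time $t$ remains available at time $t+1$.

Give each row a clock, by setting

$$a_{i,t}=\frac{\nu_{e_t,t}(i)}{m_{i,t}}\le\frac12,\qquad \tau_{i,t}=\sum_{s<t}a_{i,s}.$$

Let $Z_{i,t}=1/m_{i,t}$ if the next round draws from row $i$, and $Z_{i,t}=0$ otherwise. Then $\mathbb E_tZ_{i,t}=a_{i,t}$ and $\sum_{t<T}Z_{i,t}\le\ln(T+1)\le L$.

Since $\mathbb E_te^{-Z_{i,t}}\le e^{-a_{i,t}/2}$, the process $\exp(\tau_{i,t}/2-\sum_{s<t}Z_{i,s})$ is a supermartingale. Markov's inequality gives $\mathbb P(\tau_{i,T}>8L)\le e^{-3L}$. The event $\mathcal E_t=\{\max_i\tau_{i,t}\le8L\}$ therefore fails with probability at most $e^{-2L}$.

Define

$$Q_{x,c,t}=R_{x,c,t}+\frac1\Lambda\sum_ie^{-\tau_{i,t}/L}I_{i,t}(f_{x,c}).$$

By Lemma A.2, $R_{x,c,t}\le Q_{x,c,t}\le2R_{x,c,t}$. The clock $\tau_{i,t+1}$ is determined once $e_t$ is chosen. It follows that $\mathbb E_tQ_{x,c,t+1}\le Q_{x,c,t}-b_{x,c,t}$, where

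$$b_{x,c,t}=\mathbf 1[\mathcal E_t]\,\frac{e^{-8}}{2L\Lambda}\sum_ia_{i,t}\,I_{i,t}(f_{x,c}).$$

For a positive vector $Q=(Q_x)$, put

$$F(Q)=\big(\min_xQ_x\big)^{1-1/L}\prod_xQ_x^{1/(KL)},\qquad\text{and let}\qquad \Phi_t=\sum_cF(Q_{\cdot,c,t}).$$

The function $F$ is increasing. It is also concave, being a weighted geometric mean of concave functions. All our $Q_{x,c,t}$ lie in $[d,4]$, and $4/d\le e^L$. Hence $R_{c,t}\le F(Q_{\cdot,c,t})\le2eR_{c,t}\le6R_{c,t}$.

The weighted arithmetic–geometric mean inequality gives

$$F(Q-b)\le F(Q)\prod_x\Big(1-\frac{b_x}{Q_x}\Big)^{1/(KL)}\le F(Q)\Big(1-\frac1{KL}\sum_x\frac{b_x}{Q_x}\Big).$$

Apply Jensen's inequality and sum over $c$. This yields

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\mathbf 1[\mathcal E_t]\,\mathrm{Score}_t(e_t)}{4e^8KL^2\Lambda}.$$

Scores are at most $2N^2$, since $I_i(f_{x,c})\le R_{x,c}$. Removing the indicator thus costs at most $2N^2e^{-2L}\le\delta/(4T)$ in expected score. The shortfall allowed in Algorithm 1a costs another $\delta/(4T)$. $\square$

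### A.6 DERIVING THE FINAL REGRET BOUND

Choose the constant in $\beta$ so that $\beta\ge96L\beta_1\beta_2/\epsilon$, and let $T_0=\lfloor T/\beta\rfloor$. We show that

$$\mathbb ER_T\le(1+\epsilon)\big(\mathrm{OPT}(T_0)+\delta\big). \tag{8}$$

The process $R_t$ is a supermartingale, being a sum of minima of martingales. If $T_0=0$, then (8) follows from $R_0=\mathrm{OPT}(0)+\delta$.

Let $T_0\ge1$, and suppose that (8) fails. Then $\mathbb ER_t$ exceeds its right side for every $t\le T$. An agent is free to ignore the first $t$ observations, so $\mathbb E\,\mathrm{OPT}'_t(T_0)\le\mathrm{OPT}(T_0)$. Since $1/(1+\epsilon)\le1-\epsilon/2$, Lemma A.4 gives

$$\mathbb E\max_e\mathrm{Score}_t(e)\ge\frac{\epsilon\,\mathbb ER_t}{4\beta_1T_0}\ge\frac\delta T .$$

Lemma A.5 and $\Phi_t\le6R_t$ then imply

$$\mathbb E\Phi_{t+1}\le\Big(1-\frac\epsilon{48\beta_1\beta_2T_0}\Big)\mathbb E\Phi_t .$$

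We have $T\ge\beta T_0$ and $\Phi_0\le12$, so $\mathbb E\Phi_T\le12e^{-2L}<\delta$. This contradicts $\Phi_T\ge R_T\ge\delta$, and proves (8).

Exact evaluation has expected regret $\mathbb ER_T-\delta\le(1+\epsilon)\mathrm{OPT}(T_0)+\epsilon\delta$. The shortfall allowed in Algorithm 1b adds at most $\delta/2$. As $\epsilon\le1/2$, this proves (1).

**Running time** Given $\theta$, each $v_{x,c}$ can be estimated by forward sampling. Each $f_{x,c}$ is a Lipschitz function of these values, with constant at most $d^{-1/2}$. The quantities $R_{x,c}$, $\nu_e(i)$ and $I_i(f_{x,c})$ are expectations of bounded variables under the posterior. For influence, we use half the squared change upon resampling row $i$.

All denominators in the score are at least $\delta/S$, and there are only $KS+1$ experiments. By Hoeffding's inequality, polynomially many samples at polynomial precision achieve the shortfall allowed in training. For evaluation, independence and multilinearity show that posterior mean rewards equal the rewards under the posterior mean tables. These too can be estimated by forward sampling. $\square$

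## B APPENDIX: PROOF OF THEOREM 4.1

### B.1 A COMMON CONSTRUCTION

Take a set $U$ of at least two *coins* and a collection of *segments*. Each segment lists at most $K-1$ pairs of distinct coins. For $U'\subseteq U$, let $\mathrm{cov}(U')$ be the fraction of segments that list a pair contained in $U'$. Let $\mathrm{cov}_k$ be its maximum over $|U'|\le k$.

The graph is $Z_0\to Z_1\to Z_2$, with $X,Z_0,Z_1,Z_2$ all parents of $Y$, and $\mathcal C^{tar}=\{Z_0\}$. Its tables are as follows.

- With probability $1/2$, $Z_0$ is a uniform segment. Otherwise it is a uniform *probe*, of which there is one per coin.
- $Z_1$ is uniform on $U$ at a segment, and equals $u$ at the probe for $u$.
- Given $Z_1=u$, the variable $Z_2$ is Bernoulli$(\theta_u)$. The $\theta_u$ have independent uniform priors, and this is the only unknown table.
- At a probe, all rewards are zero. At a segment, the action for a listed pair $\{u,u'\}$ pays $Z_2\mathbf 1[Z_1\in\{u,u'\}]$. Every other action pays a Bernoulli reward of mean $3/(2|U|)$.

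Measure value in units of $1/(2|U|)$, and subtract the value of always taking an unlisted action. The resulting *gain* is the average over segments of $\theta_u+\theta_{u'}-3/2$ where a pair is chosen, and of $0$ elsewhere. It never exceeds $1/2$.

Let $U'$ be the set of values of $Z_1$ that an agent observes, so $|U'|\le T$. An unobserved coin has posterior mean $1/2$. A pair not contained in $U'$ therefore has nonpositive posterior gain. So the agent's expected gain is at most $\frac12\mathbb E\,\mathrm{cov}(U')$.

Conversely, an agent can probe each coin of a best $k$-set three times. For a pair in that set, all six trials succeed with probability $1/16$. Its posterior gain is then $8/5-3/2=1/10$. The optimal expected gain with $3k$ rounds is thus at least $\mathrm{cov}_k/160$.

Now take an agent whose overhead is at most an integer $\bar\beta$. Run it with $T=3k\bar\beta$ and $\delta=\epsilon/(4|U|)$, simulating the environment from the prior. By (1), its expected gain is within $\epsilon$ of the optimal gain for $3k$ rounds. It therefore produces a set with

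$$|U'|\le3k\bar\beta,\qquad \mathbb E\,\mathrm{cov}(U')\ge\frac{\mathrm{cov}_k}{80}-2\epsilon. \tag{9}$$

### B.2 DEPENDENCE ON THE NUMBER OF ACTIONS

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; Feige, 1998). There is $\gamma>0$ such that, for every $r$, a 3SAT formula of size $s$ maps in time $s^{O(r)}$ to a Label Cover instance with these properties:

- The graph is bipartite and regular. Regularity follows from the usual biregular form by duplicating vertices.
- Each edge allows at most $7^r$ pairs of labels.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $2^{-\gamma r}$ fraction of the edges.

Let the coins be the vertex–label pairs and the segments be the edges, each listing its allowed pairs. Let $k$ be the number of vertices, $K=7^r+1$ and $\epsilon=1/400$.

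If the formula is satisfiable, then $\mathrm{cov}_k=1$, and (9) gives $\mathbb E\,\mathrm{cov}(U')\ge1/150$.

Suppose it is unsatisfiable, and take any $U'$ of size at most $3k\bar\beta$. At most a $1/1000$ fraction of the vertices have more than $3000\bar\beta$ labels in $U'$. By regularity, they touch at most a $1/500$ fraction of the edges. Choosing a random label from $U'$ at each vertex satisfies every other covered edge with probability at least $(3000\bar\beta)^{-2}$. Hence

$$\mathrm{cov}(U')\le\frac1{500}+(3000\bar\beta)^2\,2^{-\gamma r}.$$

Choose $\gamma_0>0$ so that $K^{2\gamma_0}\le2^{\gamma r/2}$ for all $r\ge1$. Take $r$ to be a sufficiently large constant multiple of $\ln\ln s$, with the constant depending on $b$. Then $L=O(r\ln s)$. Overhead $O(K^{\gamma_0}L^b)$ makes the last bound at most $1/300$ for large $s$.

A constant number of simulations now decides satisfiability with bounded error, in time $s^{O(\ln\ln s)}$. This contradicts the hypothesis and proves (a).

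### B.3 DEPENDENCE ON THE ACCURACY

Manurangsi (2017) proved that, under the Exponential Time Hypothesis, Densest $k$-Subgraph on $s$ vertices has no polynomial-time approximation within a factor $s^{1/(\ln\ln s)^{b_0}}$, for an absolute constant $b_0$. The same reduction excludes randomized algorithms under the randomized hypothesis.

Given a graph with edge set $E\ne\emptyset$ and an integer $k\ge2$, let the coins be its vertices and the segments be its edges. Each segment lists its two endpoints, so $K=2$. Put $\epsilon=1/(400|E|)$.

Since $\mathrm{cov}_k\ge1/|E|$, inequality (9) gives $\mathbb E\,\mathrm{cov}(U')\ge\mathrm{cov}_k/150$. With high probability, polynomially many simulations find a set $U'$ with $\mathrm{cov}(U')\ge\mathrm{cov}_k/300$.

If $|U'|>k$, a uniform $k$-subset retains each induced edge with probability at least $1/(18\bar\beta^2)$. Repeating this choice gives an $O(\bar\beta^2)$-approximation for Densest $k$-Subgraph. Here $L=O(\ln s)$, so overhead $O(L^b)$ would give a polylogarithmic approximation. This contradiction proves (b). $\square$
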